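# Think Locally, Err Globally: Tight Worst-Case Error Floors for Federated Learning with Compact Local Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the LG-FedAvg framework of Liang et al., each device keeps its own encoder, and all devices share the global model on top of it. We ask how good this global model can become when devices are unlimited in number but each holds only $N$ examples. We study noiseless binary classification with device-specific input distributions, assuming that some global model fits every device exactly using $b$-bit encoders. The learner sees all the data and may return any model whose local part has $B$ bits. It is charged for the error that remains after a new device picks its best local part.

Fix an integer $k\ge1$ and $\delta\in(0,1)$, and let $C(k,\delta)\log N\le b\le N$. We prove that the optimal error, in the worst case over architectures, is
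$$\Theta\big((b/N)^k\big)\qquad\text{whenever}\qquad(2k-1)b\le B\le(2k+1-\delta)b .$$
Thus doubling the local model gains at most a constant factor, tripling it squares the error, and majority votes of encoders achieve the optimal order. The lower bound holds for a two-layer linear network with one-hot weights, with data whose distribution does not depend on the true global model at all. For the same range of $b$, a learner that keeps the original encoders can suffer error $\Omega(b/N)$ even when the global model is a single threshold.

## 1 Introduction

Federated learning pools the statistical strength of many devices, each of which holds little data [2]. When devices differ, part of the model can be kept local. In LG-FedAvg, Liang et al. [1] keep the encoder local and share the head, and a new device adapts by training an encoder for that head.

Their theory concerns a weighted sum of a local and a global linear predictor. With $M$ devices and $N$ examples on each, estimating the global predictor contributes an error of order $1/(MN)$, which vanishes as the federation grows. They suggest that the analysis also describes networks split into local and global layers. One would then hope that enough devices produce a head as good as the true one.

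In this paper, we determine how far this hope can be realized when devices have their own input distributions. Our results concern noiseless binary labels and $b$-bit encoders with $C\log N\le b\le N$.

1) *Identifiability:* There are populations of devices, each fit exactly by its own head, that generate exactly the same distribution of training data. The learned model then has error $\Omega(b/N)$ for every $M$, even on a new device with unlimited data. Minimizing training error, as LG-FedAvg aims to do, attains this order.

2) *Compactness:* Larger local models lower this floor in steps. For fixed $k$ and $\delta$, with $C$ depending on both, the worst-case floor is $\Theta((b/N)^k)$ for local sizes from $(2k-1)b$ to $(2k+1-\delta)b$ bits. The lower bound allows any new architecture, any size of global model and unlimited communication.

3) *Layer order:* Suppose that each device selects one of $2^b$ features and all devices share a threshold. With these encoders, the floor is already $\Theta(b/N)$. If the feature is shared and the threshold is local, two examples per device are known to give vanishing error [7].

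## 2 Related Work

**Personalized Federated Learning** often splits a model into shared and local parameters. Collins et al. [3] share the representation, and Pillutla et al. [4] study optimization for general splits. Chen et al. [5] prove minimax bounds for the models learned by the training devices. Such bounds include the cost of estimating local parameters. We give those parameters away and measure only the defect of the global model.

**Metalearning** seeks a hypothesis class that suits future tasks, and our error criterion is Baxter's [6]. If tasks share an input distribution, a number of examples per task equal to the VC dimension identifies the distribution of targets [9]. Without that assumption, Aliakbarpour et al. [7] show that $p+2$ examples per task suffice to learn a shared $p$-dimensional linear representation for halfspaces.

The closest result is due to Alon, Hanneke, Moran and Shalit [8]. They characterize the floor of the *worst* empirical risk minimizer through a dual Helly number. When that number is infinite, their floor is at least $1/(N+1)$ for infinitely many $N$. This leaves room for learners that use the frequencies of samples, and for learners that return a different class. Our lower bound covers both. To our knowledge, the dependence of the optimal floor on the size of the returned class was not known. The impossibility results in [10, 11] concern a different question, adaptation among tasks with a common optimal classifier.

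**Boosting** reduces error by majority votes [12, 13]. Our upper bounds are standard applications of Occam's razor and of the minimax view of boosting [14]. Our contribution is the matching lower bound.

**Polynomial and Communication Methods** supply several ingredients. Lemma 1 uses moment matching, as in [15]. The interpolation nodes in Lemma 2 are a variant of Špalek's dual polynomial for OR [16], read as a statement about bounded indistinguishability [17]. We extend it from two distributions to arbitrarily many. Hiding a bit behind a secret position and sign is the gadget of Sherstov's pattern matrices [18]. Lemma 4 is in the spirit of simulation theorems such as [19]. We give a direct martingale proof because we need the exact exponent, with no dependence on the number of gadgets.

## 3 Local and Global Models

We describe the split model (§3.1), the information available in training (§3.2), and evaluation on a new device (§3.3).

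**Notation:** Logarithms are base two unless written $\ln$, and $[n]=\{1,\dots,n\}$. For a signed measure, $\|\cdot\|_1$ is its total absolute mass.

### 3.1 Local Representations

An *architecture with $b$-bit encoders* has a finite input set $\mathcal X$, at most $2^b$ encoders $\ell_\theta$, and a finite set $\mathcal G$ of heads. Each head maps representations to $\{\pm1\}$. A device that receives the head $g$ can use any classifier in
$$F_g=\{g\circ\ell_\theta\}_\theta .$$

A *device* is a distribution $P$ on $\mathcal X\times\{\pm1\}$, and $\mathrm{err}_P(f)=P(f(x)\ne y)$. A family of classifiers *fits* a device, or a sample, if one of its members has zero error on it.

### 3.2 Global Aggregation

A *population* $Q$ is a distribution over devices. It is *realizable* if a single $F_g$ fits almost every device. The learner receives $N$ independent examples from each of $M$ devices drawn independently from $Q$. The data of one device have law
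$$Q^{(N)}=\mathbb E_{P\sim Q}\,P^{\otimes N}.$$

The learner may be randomized, and it returns any family $H$ of at most $2^B$ classifiers. This covers every global model together with a $B$-bit local part, wherever that part sits in the network.

### 3.3 Inference at Test Time

A new device uses the member of $H$ that is best for its distribution. The resulting error is
$$\mathcal E_Q(H)=\mathbb E_{P\sim Q}\min_{f\in H}\mathrm{err}_P(f).$$
The true head has error zero. The error that no number of devices can remove is
$$\mathrm{Floor}(b,B,N)=\sup_{\text{architecture}}\ \inf_{M,\ \text{learner}}\ \sup_{Q\text{ realizable}}\ \mathbb E\,\mathcal E_Q(H),$$
where the first supremum is over architectures with $b$-bit encoders.

## 4 Theoretical Analysis

This section establishes that 1) minimizing training error has floor $O(b/N)$, 2) voting among encoders raises this bound to a power, and 3) both bounds are optimal in the worst case, in the range given in Corollary 1. Proofs are in Appendices A and B.

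**Analysis of the baseline:** Let $\hat g$ be any head for which $F_{\hat g}$ fits each of the $M$ training samples. This is the zero-one version of the LG-FedAvg objective.

**Proposition 1.** *For every realizable population,*
$$\mathbb E\,\mathcal E_Q(F_{\hat g})\le\frac{b+1}{N}+\frac{2(1+\ln|\mathcal G|)}{M}.$$

**Analysis of local voting:** Keep the same head. Let the new device choose $2k-1$ encoders, pass each representation through $\hat g$, and predict the majority label.

**Proposition 2.** *For every integer $k\ge1$, this rule gives $\mathrm{Floor}(b,(2k-1)b,N)\le(3b/N)^k$. If $2^b\le N$, then $\mathrm{Floor}(b,b,N)=0$.*

The second statement shows that a positive floor requires $b>\log N$.

**Analysis of arbitrary learners:** Our example is a two-layer linear network. The input is a matrix $X$. An encoder returns $u^\top X$, where $u$ is a standard basis vector or its negative. Head $v$ returns the $v$-th entry of this representation.

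**Theorem 1.** *Fix an integer $k\ge1$ and $\delta\in(0,1)$. There are $c,C>0$, depending only on $k$ and $\delta$, with the following property. For all integers $N\ge2$ and $b$ with $C\log N\le b\le N$, there is such a network with $b$-bit encoders and $J=2^{(2k+1)b}$ heads, and there are populations $Q_1,\dots,Q_J$, such that:*

1. *$F_v$ fits every device of $Q_v$;*
2. *$Q_1^{(N)}=\dots=Q_J^{(N)}$;*
3. *every family $H$ of at most $2^{(2k+1-\delta)b}$ classifiers satisfies*
$$\frac1J\sum_{v=1}^J\mathcal E_{Q_v}(H)\ge c\,(b/N)^k .$$

By part 2, the learner's output has the same distribution under every $Q_v$, whatever $M$ is. Averaging part 3 over that output, and using Proposition 2, gives the tradeoff.

**Corollary 1.** *Under the assumptions of Theorem 1, if $(2k-1)b\le B\le(2k+1-\delta)b$, then*
$$c\,(b/N)^k\le\mathrm{Floor}(b,B,N)\le(3b/N)^k .$$

| Local bits $B$ | Worst-case floor | Attained by |
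|---|---|---|
| $b$ to $(3-\delta)b$ | $\Theta(b/N)$ | one encoder |
| $3b$ to $(5-\delta)b$ | $\Theta((b/N)^2)$ | a vote of three |
| $5b$ to $(7-\delta)b$ | $\Theta((b/N)^3)$ | a vote of five |

In the construction, an input carries many noisy copies of its label, each wrong with probability of order $b/N$. Reading one copy requires a device-specific key of almost $b$ bits. The true head gives access to a perfect copy, but the training data say nothing about that head, and it has too many bits to store locally. On a constant fraction of the devices, the local model can therefore read at most $2k$ noisy copies. These split evenly with probability of order $(b/N)^k$.

## 5 Examples

### 5.1 A Global Model with One Bit

**Models:** Inputs lie in $\{-1,0,1\}^d$ with $d=2^b$, and an encoder selects one feature. The true head is $g_+(h)=\mathrm{sign}(h+\frac12)$ or $g_-(h)=\mathrm{sign}(h-\frac12)$.

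**Corollary 2.** *There are absolute constants $c,C>0$ such that the following holds for $N\ge2$ and $C\log N\le b\le N$. There are populations $Q_+$ and $Q_-$, fit by $g_+$ and $g_-$ respectively, with $Q_+^{(N)}=Q_-^{(N)}$. With these encoders, every head $g:\{-1,0,1\}\to\{\pm1\}$ has error at least $cb/N$ on one of them.*

**Results:** No number of devices reveals the one global bit. By Proposition 1, about $N/b$ devices already achieve the optimal order of error. The proof is in Appendix C.

### 5.2 Linear Teachers with Gaussian Noise

Liang et al. use linear teachers, Gaussian label noise and squared error. The teachers in Theorem 1 are linear, and adding independent noise to their labels preserves part 2. For a real prediction $z$ and a noiseless target $y\in\{\pm1\}$, we have $(z-y)^2\ge\mathbf 1[\mathrm{sign}(z)\ne y]$. The lower bound therefore also holds for the excess squared error of real-valued predictors.

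This does not contradict the theorems of [1], which concern additive ensembles under a common input distribution. It shows that their vanishing global term does not extend to layer splits in general.

## 6 Conclusion

With compact local encoders and heterogeneous inputs, small local datasets can leave a permanent error in the global model. For $C\log N\le b\le N$, we determined its worst-case order at every fixed ratio $B/b\ge1$. The order improves exactly at odd ratios, and local voting attains it.

# Appendix

## A Analysis of the Baseline and of Local Voting

Let $\eta(g)$ be the probability that $F_g$ does not fit a sample drawn from $Q^{(N)}$. A union bound gives $\Pr[\eta(\hat g)>x]\le|\mathcal G|e^{-Mx}$. Integrating,
$$\mathbb E\,\eta(\hat g)\le(1+\ln|\mathcal G|)/M.\tag{1}$$
For empirical errors on $n$ independent examples, bounding a maximum of squares by their sum gives
$$\mathbb E\max_{f\in H}|\widehat{\mathrm{err}}(f)-\mathrm{err}_P(f)|\le\sqrt{|H|/n}.\tag{2}$$

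**Proof of Proposition 1.** Suppose every member of $F_g$ has error above $(b+1)/N$ on $P$. Then $F_g$ fits $N$ examples from $P$ with probability at most $2^be^{-(b+1)}\le\frac12$. Such devices therefore have probability at most $2\eta(g)$, so $\mathcal E_Q(F_g)\le(b+1)/N+2\eta(g)$. Apply (1). ∎

**Proof of Proposition 2.** Let $H$ consist of the majorities of $2k-1$ members of $F_{\hat g}$, so that $|H|\le2^{(2k-1)b}$. Draw a new device and a sample $S$ of $n\ge N$ examples from it. With probability at least $1-n^N\eta(\hat g)$, every $N$ of these examples are fit by $F_{\hat g}$.

On this event, every distribution $D$ on $S$ satisfies
$$1\le\sum_{f\in F_{\hat g}}(1-\mathrm{err}_D(f))^N .$$
Hence some $f$ has $\mathrm{err}_D(f)\le b\ln2/N$. By the minimax theorem, there is a distribution on $F_{\hat g}$ that errs at each example of $S$ with probability at most $b\ln 2/N$. The majority of $2k-1$ independent draws errs at each example with probability at most
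$$\binom{2k-1}{k}\Big(\frac{b\ln2}{N}\Big)^k\le\Big(\frac{3b}{N}\Big)^k .$$
Some member of $H$ has empirical error at most this value. By (1) and (2),
$$\mathbb E\,\mathcal E_Q(H)\le(3b/N)^k+\sqrt{2^{(2k-1)b}/n}+n^N(1+\ln|\mathcal G|)/M .$$
Let $M\to\infty$ and then $n\to\infty$.

If $2^b\le N$, then on the same event $F_{\hat g}$ fits all of $S$. Otherwise, choosing one mistake for each member would give at most $N$ examples that are not fit. The argument with $H=F_{\hat g}$ then gives floor zero. ∎

## B Analysis of Arbitrary Learners

### B.1 The Network and Its Devices

Put $t=2k+1$ and
$$m=\Big\lfloor\frac{\delta b}{10t}\Big\rfloor,\qquad\kappa=2^{-40t^2/\delta-9},\qquad\gamma=\frac{\kappa m}{N},$$
$$J=2^{tb},\qquad R=4N^2,\qquad s=16^m,\qquad r=2^{b-5m}.$$
By taking $C$ large, we may assume that $m$, $b$ and $N$ exceed any given constant depending on $k$ and $\delta$. We may also assume that $m\ge\delta b/(20t)$ and $2^m\ge16N^2$. Note that $2\gamma\le\frac12$.

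**Network:** There are $J+1$ *groups*, numbered $0,\dots,J$. Each group has $R$ *blocks*, and each block has $s$ *channels*. An input assigns a vector $\xi_i\in\{\pm1\}^r$ to every channel $i$.

Arrange the input as a matrix $X$ with $J$ columns. Column $v$ stacks the vectors of group $0$, followed by those of group $v$. The matrix has $2Rsr$ rows, so there are $4Rsr\le2^b$ encoders, and
$$F_v=\{\pm\xi_i(p):\ p\in[r],\ i\text{ in group }0\text{ or group }v\}.$$
Let $F_0$ be the part that comes from group $0$. It is contained in every $F_v$.

**Devices:** A device $P_{q,K}$ is specified by a *rate* $q_i\in[0,\frac12]$ and a *key* $K_i=(p_i,\varepsilon_i)\in[r]\times\{\pm1\}$ for each channel. It generates an example as follows.

1. Draw a uniform label $y$.
2. Independently for each channel, set the *message* $w_i$ to $-y$ with probability $q_i$, and to $y$ otherwise. We call the first outcome a *flip*.
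3. Independently for each channel, draw $\xi_i$ uniformly subject to $\varepsilon_i\xi_i(p_i)=w_i$.

With $\rho_i=1-2q_i$, the density of the input given $y$, relative to the uniform distribution, is
$$\prod_i\big(1+y\rho_i\varepsilon_i\xi_i(p_i)\big).\tag{3}$$
If a channel in group $0$ or group $v$ has rate zero, then $F_v$ fits the device. Keys will always be uniform, mutually independent, and independent of the rates.

### B.2 Hiding the Global Model

We first make a block with a perfect channel look almost like a block without one.

**Lemma 1.** *There are two distributions on the rates of a block, called* off *and* on*, both supported in $[0,2\gamma]^s$, with the following properties. An off block has all rates at least $\gamma$. An on block has a zero rate. If $U$ and $U+\Delta$ are the respective laws of the block's flips in $N$ examples, then*
$$\|\Delta\|_1\le\zeta:=(128\kappa)^m+2e^{-2^m}.$$

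*Proof.* Take the nodes $\gamma_j=\kappa(m+j)/N\in[\gamma,2\gamma]$ for $j\in[m]$. Let $\lambda_j$ be their Lagrange weights for evaluation at $0$. Then $\sum_j\lambda_j=1$ and
$$|\lambda_j|=\binom{2m}{m}\frac{m}{m+j}\binom{m-1}{j-1},\qquad\text{so}\qquad\sum_j|\lambda_j|\le8^m .$$

For $\varphi:\{0,1\}^N\to[-1,1]$, let $\psi(q)$ be its mean under independent Bernoulli$(q)$ bits. Differentiating the product measure gives $|\psi^{(m)}|\le(2N)^m$ on $[0,1]$. By the interpolation remainder formula,
$$\Big|\psi(0)-\sum_j\lambda_j\psi(\gamma_j)\Big|\le\frac{(2N)^m}{m!}\prod_j\gamma_j=\binom{2m}{m}(2\kappa)^m\le(8\kappa)^m .$$

Let $Z\in[1,8^m]$ be the sum of the positive weights. Let $\pi_0$ put mass $\lambda_j/Z$ on each node with positive weight. Let $\pi_1$ put mass $|\lambda_j|/Z$ on each other node, and mass $1/Z$ on $0$. Both are probability distributions. The laws they induce on the $N$ flips of one channel are within $(8\kappa)^m$ in $\|\cdot\|_1$.

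Define off as $\pi_0^{\otimes s}$. Define on as $\pi_1^{\otimes s}$ conditioned on containing a zero. Taking products multiplies the distance by at most $s=16^m$. The conditioning removes an event of probability at most $e^{-s/Z}\le e^{-2^m}$. ∎

Next we choose which blocks are on. A *pattern* is a binary matrix with rows $0,\dots,J$ and $R$ columns, in which a one marks an on block.

**Lemma 2.** *There are distributions $\mu_1,\dots,\mu_J$ on patterns such that:*

- *(a) they have the same marginal on every set of at most $N$ entries;*
- *(b) under $\mu_v$, row $0$ or row $v$ always contains a one;*
- *(c) $\mu_v$ has a mixture component of weight at least $\frac16$ in which the pattern has a single one, placed uniformly in row $v$.*

*Proof.* For an integer $0\le a\le R$, define a distribution $\nu_a$ with independent rows. Row $0$ is uniform among rows with exactly $a$ ones. Each other row consists of $R$ draws from a Pólya urn that starts with $a$ ones and $R-a$ zeros and adds one copy of each value drawn.

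Prescribe $l$ entries of a row, $j$ of them as ones. In falling and rising factorial notation, this event has probability
$$\frac{a^{\underline j}(R-a)^{\underline{l-j}}}{R^{\underline l}}\ \text{ in row }0,\qquad\frac{a^{\overline j}(R-a)^{\overline{l-j}}}{R^{\overline l}}\ \text{ in any other row}.$$
So the probability of any event on at most $N$ entries is a polynomial in $a$ of degree at most $N$. The same holds for $\nu_a^v$, which draws from $\nu_a$ and then sets a uniformly chosen entry of row $v$ to one.

We claim that $\nu_a^v\le2\nu_a$ for $a\ge1$. It suffices to compare the laws of row $v$. A zero row has probability zero under $\nu_a^v$. Consider a row with $w\ge1$ ones. In the urn, given the other entries, each of these ones has conditional probability $(a+w-1)/(2R-1)\ge w/(2R)$. The forced position is among them with probability $w/R$. Forcing therefore multiplies the probability of the row by at most $(w/R)(2R/w)=2$.

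Now take the nodes $a_0=1$ and $a_j=4j^2$ for $j\in[N]$, with Lagrange weights $\lambda_j$ for evaluation at $0$. Wallis's product gives
$$\lambda_0=\prod_{j=1}^N\frac{4j^2}{4j^2-1}\le\frac\pi2 .$$
For $j\ge1$,
$$|\lambda_j|=\frac1{4j^2-1}\cdot\frac{2\,(N!)^2}{(N-j)!\,(N+j)!}\le\frac2{4j^2-1}.$$
Hence $\Lambda=\sum_j|\lambda_j|\le\frac\pi2+1<3$. Put
$$\mu_v=\frac1{2\Lambda}\Big[\nu_0^v+\sum_{j=0}^N\big(2|\lambda_j|\nu_{a_j}-\lambda_j\nu_{a_j}^v\big)\Big].$$
Each summand is nonnegative by the claim, and the total mass is one because $\sum_j\lambda_j=1$.

On at most $N$ entries, interpolation cancels $\nu_0^v$ against $\sum_j\lambda_j\nu_{a_j}^v$. What remains does not depend on $v$, which proves (a). The term $\nu_0^v$ gives (c). Every other term has a one in row $0$, which gives (b). ∎

The next lemma turns very close laws into equal laws.

**Lemma 3.** *Let $\tilde Q_1,\dots,\tilde Q_J$ be populations such that $F_v$ fits every device of $\tilde Q_v$. Suppose that $F_0$ fits every sample in the support of every $\tilde Q_v^{(N)}$, and that*
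$$\sum_v\|\tilde Q_v^{(N)}-\tilde Q_1^{(N)}\|_1\le6^{-N}.$$
*Then there are populations $Q_v\ge\frac12\tilde Q_v$ that satisfy parts 1 and 2 of Theorem 1.*

*Proof.* For examples $z_1,\dots,z_N$ and a nonempty $I\subseteq[N]$, let $P_I$ be the empirical distribution of $(z_j)_{j\in I}$. By inclusion–exclusion, the law of a uniformly permuted copy of $(z_1,\dots,z_N)$ is
$$\frac1{N!}\sum_{I\neq\emptyset}(-1)^{N-|I|}\,|I|^N\,P_I^{\otimes N}.$$
The absolute values of the coefficients sum to at most $2^NN^N/N!\le6^N$. If $F_0$ fits the sample, it fits every $P_I$.

Each difference $\tilde Q_v^{(N)}-\tilde Q_1^{(N)}$ is invariant under permutations. It therefore equals $\tau_v^{(N)}$ for a finitely supported signed measure $\tau_v$ on devices fit by $F_0$, and $\sum_v\|\tau_v\|_1\le1$. Each $\tau_v$ has total mass zero. Put $\tau=\sum_v|\tau_v|$ and
$$Q_v=\frac{\tilde Q_v+\tau-\tau_v}{1+\|\tau\|_1}.$$
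This is a probability distribution, it dominates $\frac12\tilde Q_v$, and $F_v$ fits its devices. Its sample law is $(\tilde Q_1^{(N)}+\tau^{(N)})/(1+\|\tau\|_1)$ for every $v$. ∎

### B.3 Limits of Compact Local Models

To beat a vote of $2k$ channels by more than a constant factor, a fixed classifier must in effect guess $2k+1$ keys.

**Lemma 4.** *Fix a classifier $f$ and rates in $[\gamma,\frac12]$. Over the random keys,*
$$\Pr\Big[\mathrm{err}_{P_{q,K}}(f)<\tfrac38(\gamma/2)^k\Big]\le\Big(\frac{288\cdot81^k}{r}\Big)^{2k+1}.$$

*Proof.* Number the channels $1,\dots,L$ and reveal their keys in this order. Write $\|\cdot\|$ for the $L^2$ norm under uniform inputs. For a function $h$ of $\xi_i,\dots,\xi_L$, let $A_ih$ be its average over $\xi_i$, and put
$$D_{i,p}h=A_i[\xi_i(p)h],\qquad T_i(x)h=A_ih+x\,\varepsilon_iD_{i,p_i}h\quad(-1\le x\le1).$$
The operator $T_i(x)$ integrates out $\xi_i$ when the message $w_i$ has mean $x$. It preserves the range $[-1,1]$ and has norm at most $2$.

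*Marking channels.* Start from $h_0^+=h_0^-=f$. Write $G_i=h_i^+-h_i^-$ and $\theta_j=\frac12\,3^{j-2k}$. Suppose that $j$ channels have been marked before channel $i$. The *ordinary update* is
$$h_i^y=T_i(y\rho_i)h_{i-1}^y\qquad(y=\pm).$$
If it would give $\|G_i\|>\theta_j$, we mark channel $i$ and instead set $h_i^y=T_i((-1)^j)h_{i-1}^y$ for both labels.

A marked update applies the same operator to both functions. By induction, $\|G_i\|\le\theta_j$ while there are $j$ marks. Immediately after the $j$-th mark, $\|G_i\|\le2\theta_{j-1}=\frac23\theta_j$. The bound $\frac23\theta_j$ also holds at the start, where $j=0$ and $G_0=0$.

*Marks are rare.* Condition on the keys up to the time $i_0$ of the $j$-th mark, taking $i_0=0$ if $j=0$. Consider the process that makes only ordinary updates after $i_0$. It agrees with the actual process before the next mark. Put $V_i=G_i-A_i\cdots A_{i_0+1}G_{i_0}$. A further mark requires $\|V_i\|>\theta_j/3$ for some $i$. We have $V_{i_0}=0$ and
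$$V_i=A_iV_{i-1}+\rho_i\varepsilon_iD_{i,p_i}(h_{i-1}^++h_{i-1}^-).$$

Let $S_i=\sum_y\sum_p\|D_{i,p}h_{i-1}^y\|^2$, and let $\mathbb E_i$ denote the average over key $i$. The random sign $\varepsilon_i$ removes cross terms. Bessel's inequality gives $\|A_ih\|^2+\sum_p\|D_{i,p}h\|^2\le\|h\|^2$. Consequently,
$$\mathbb E_i\|V_i\|^2\le\|V_{i-1}\|^2+\frac{2S_i}r,\tag{4}$$
$$\mathbb E_i\sum_y\|h_i^y\|^2\le\sum_y\|h_{i-1}^y\|^2-\Big(1-\frac1r\Big)S_i .\tag{5}$$
Since $|h_{i_0}^y|\le1$ and $r\ge2$, summing (5) gives $\mathbb E\sum_{i>i_0}S_i\le4$.

Stop $V_i$ when its norm first exceeds $\theta_j/3$, or at time $L$. By (4), its stopped second moment is at most $8/r$. Markov's inequality bounds the conditional probability of another mark by
$$\frac{72}{r\theta_0^2}=\frac{288\cdot81^k}r .$$
Thus the probability of at least $2k+1$ marks is at most the bound in the lemma.

*Few marks force an error.* Fix keys that produce at most $2k$ marks. They determine which channels are marked. Let $W$ be the event that the messages of those channels are $+1,-1,+1,\dots$ in order.

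For either label, at most $k$ of these values disagree with the label and at most $k$ agree. Hence $\Pr[W\mid y]\ge(\gamma/2)^k$. Channels are independent given the label, so the number $h_L^y$ equals $\mathbb E[f\mid y,W]$. Finally, $|G_L|\le\theta_{2k}=\frac12$. Therefore
$$\mathrm{err}_{P_{q,K}}(f)\ge\frac12\sum_y\Pr[W\mid y]\,\frac{1-yh_L^y}2\ge(\gamma/2)^k\,\frac{2-G_L}4\ge\frac38(\gamma/2)^k .\qquad∎$$

We also need that changing one block at an unknown location does not help a small family.

**Lemma 5.** *Fix a family $H$ and rates $q$. For each block $\beta$ in groups $1,\dots,J$, fix rates $q^\beta$ that agree with $q$ outside $\beta$. For a uniform such block and random keys,*
$$\mathbb E\max_{f\in H}\big|\mathrm{err}_{P_{q^\beta,K}}(f)-\mathrm{err}_{P_{q,K}}(f)\big|\le\sqrt{|H|/J}.$$

*Proof.* For a set $I$ of channels and $\alpha\in[r]^I$, let $\hat f(I,\alpha)$ be the uniform mean of $f\prod_{i\in I}\xi_i(\alpha_i)$. Put $W_I=\sum_\alpha\hat f(I,\alpha)^2$. Bessel's inequality gives $\sum_IW_I\le1$. Expanding (3),
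$$\mathrm{err}_{P_{q,K}}(f)=\frac12-\frac12\sum_{|I|\text{ odd}}\hat f(I,p_I)\prod_{i\in I}\rho_i\varepsilon_i .$$

Changing block $\beta$ affects only the sets $I$ that meet it. The signs make different terms orthogonal. So the change in error has second moment, over the keys, at most
$$\sum_{I\cap\beta\ne\emptyset}r^{-|I|}W_I .$$
The sum of these bounds over all blocks is at most $\sum_I|I|r^{-|I|}W_I\le1$. Average over the $JR$ blocks, sum over $f\in H$, and apply Cauchy–Schwarz. ∎

### B.4 Proof of Theorem 1

**Nearly equal laws.** Define a population $\bar Q_v$ as follows. Draw a pattern from $\mu_v$. Given the pattern, draw the rates of the blocks independently as in Lemma 1. Then draw the keys. By Lemma 2(b), $F_v$ fits every resulting device.

The law of all flips in $N$ examples is
$$\sum_{\mathcal B}\mu_v(\text{every block of }\mathcal B\text{ is on})\ \Delta^{\otimes\mathcal B}\otimes U^{\otimes\mathcal B^c},$$
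where $\mathcal B$ ranges over sets of blocks. By Lemma 2(a), the terms with $|\mathcal B|\le N$ do not depend on $v$.

Put $\omega=(J+1)R\zeta\le J2^m\zeta$. Since $J\le2^{20t^2m/\delta}$, our choice of $\kappa$ gives
$$J\omega\le2^{-m}+2^{m+1}J^2e^{-2^m}\le\tfrac1{12}$$
for large $m$. The examples are obtained from the flips by a randomized map that does not depend on $v$. Hence
$$\|\bar Q_v^{(N)}-\bar Q_1^{(N)}\|_1\le\sum_{j>N}\omega^j\le\omega^N\le(12J)^{-N}.\tag{6}$$

**Large error.** Let $|H|\le2^{(t-\delta)b}$. Fix any rates for which all blocks are off. Since $r^t\ge2^{tb-\delta b/2}$, Lemma 4 and a union bound show that some $f\in H$ has error below $\frac38(\gamma/2)^k$ with probability at most
$$(288\cdot81^k)^t\,2^{-\delta b/2}\le\tfrac13 .$$
The expected minimum error is therefore at least $\frac14(\gamma/2)^k$.

For uniform $v$, the component in Lemma 2(c) can be generated by drawing all blocks off and then redrawing one uniform block of groups $1,\dots,J$ as on. Draw the replacement rates of every block in advance, condition on all the rates, and apply Lemma 5. This gives
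$$\frac1J\sum_v\mathcal E_{\bar Q_v}(H)\ge\frac16\Big(\frac14(\gamma/2)^k-2^{-\delta b/2}\Big).\tag{7}$$

**Restricting the supports.** Put $n=J^{2N}$. To draw a device from $\tilde Q_v$, draw $P\sim\bar Q_v$ and take the empirical distribution of $n$ examples from $P$. If some $N$ of these examples are not fit by $F_0$, replace it by a fixed device that $F_0$ fits.

A given channel has no flip in $N$ examples with probability at least $(1-2\gamma)^N\ge e^{-4\kappa m}\ge2^{-m}$. Group $0$ has at least $16^m$ channels, which are independent given $P$. So replacement occurs with probability at most
$$n^Ne^{-8^m}\le1/n .$$
The last inequality holds because $(N+1)\ln n\le4tN^3\le8^m$.

The populations $\tilde Q_v$ satisfy both fitting assumptions of Lemma 3. Moreover, $N$ draws from the empirical distribution repeat an index with probability at most $N^2/(2n)$. It follows that
$$\|\tilde Q_v^{(N)}-\bar Q_v^{(N)}\|_1\le(N^2+2)/n\le2N^2/n .$$
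Together with (6), this gives
$$\sum_v\|\tilde Q_v^{(N)}-\tilde Q_1^{(N)}\|_1\le J(12J)^{-N}+\frac{4JN^2}{n}\le6^{-N}.$$

**Equal laws.** Lemma 3 now gives populations $Q_v\ge\frac12\tilde Q_v$ that satisfy parts 1 and 2. They do not depend on $H$. By (2),
$$\mathcal E_{\tilde Q_v}(H)\ge\mathcal E_{\bar Q_v}(H)-\sqrt{|H|/n}-1/n .$$
Combining this with (7),
$$\frac1J\sum_v\mathcal E_{Q_v}(H)\ge\frac1{48}(\gamma/2)^k-2\cdot2^{-\delta b/2}.$$
Finally, $\gamma\ge\frac{\kappa\delta}{20t}\cdot\frac bN$ and $2^{-\delta b/2}\le N^{-C\delta/2}$. For large $C$, the second term is at most half of the first. This proves part 3. ∎

## C A Global Model with One Bit

**Proof of Corollary 2.** Apply Theorem 1 with $k=1$, $\delta=\frac12$ and $H=F_1$. Some $v$ satisfies $\mathcal E_{Q_v}(F_1)\ge cb/N$.

List $F_1$ as $f_1,\dots,f_d$, with repetitions if necessary. Map each example to the vector $a\in\{0,1\}^d$ in which $a_j=1$ exactly when $f_j$ is correct. Each device then becomes a distribution $D$ on $\{0,1\}^d$.

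Call the random distribution obtained from $Q_1$ *good*, and the one obtained from $Q_v$ *bad*. A good distribution always has a coordinate that equals one almost surely. A bad distribution satisfies $\mathbb E\min_jD(a_j=0)\ge cb/N$. The two have the same law on samples of size at most $N$.

Given a pair $(D_+,D_-)$, define a device by drawing a uniform label $y$, drawing $a\sim D_y$, and setting $x=ya$. Under $Q_+$, let $D_+$ be bad and $D_-$ good, independently. Under $Q_-$, exchange their roles. Conditioning on the labels shows that $Q_+^{(N)}=Q_-^{(N)}$.

The head $g_+$ is correct on every positive example, whichever feature is selected. With feature $j$, it is correct on a negative example exactly when $a_j=1$. So $g_+$ fits $Q_+$, and by symmetry $g_-$ fits $Q_-$.

A head with $g(0)=-1$ errs whenever $y=1$ and $a_j=0$. Its error on $Q_+$ is therefore at least $cb/(2N)$. A head with $g(0)=1$ has the same lower bound on $Q_-$. ∎

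## D Discussion and Future Work

Three limitations suggest further questions.

First, the lower bounds are worst-case statements, and particular architectures can have floor zero. Our constants are small and unoptimized. The network in Theorem 1 has input dimension $2^{O(kb)}$, which is polynomial in $N$ when $k$ is fixed and $b=O(\log N)$.

Second, we measure local size in bits. This covers quantized weights, but it does not give a tradeoff in terms of VC dimension or the number of unrestricted real parameters.

Finally, Corollary 1 locates each step only to within $\delta b$ bits, for an arbitrary fixed $\delta$. We have not determined the floor inside that window, or when $k$ grows with $N$.
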